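# A MULTIPLIER RULE WITH VARIATIONS OF ALL ORDERS FOR CONSTRAINED OPTIMIZATION PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## Foreword

This paper concerns the minimization of a lower semicontinuous function $J$ on a complete metric space under a constraint $G(u)\in K$, where $G$ is continuous and $K$ is a closed subset of a Banach space $X$. Frankowska proved a first order multiplier rule for this problem when the norm of $X$ is smooth and the first order variations cover a ball up to a compact set.

We keep her covering condition and let $X$ be Gâteaux smooth or Asplund. We show that a single nonzero multiplier then serves for the variations of all orders, taken uniformly near the solution, and for one prescribed contingent direction. This follows from a rule which holds in every Banach space under a covering condition without convex hulls. The admissible orders are described by a Dini condition, which is sharp. We also determine exactly for which spaces and orders the bounded difference quotients may be convexified. As an application we obtain Lie bracket conditions for smooth semilinear systems with unbounded controls and a nonconvex target satisfying a covering condition.

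## 1. Introduction

We look for necessary conditions of high order for the problem

$$\text{minimize }\{J(u): u\in\mathcal U,\ G(u)\in K\}. \tag{1.1}$$

Here $\mathcal U$ carries only a complete metric, and the closed subset $K$ of the Banach space $X$ need not be convex.

Fattorini and Frankowska [15] treated (1.1) for Hilbert spaces. Frankowska [16, Theorem 2.3] extended their rule to spaces with a Gâteaux differentiable norm. When the norm is Fréchet differentiable, she also placed the multiplier in Clarke's normal cone. Later first order rules cover general Banach spaces [14], limiting normals in Asplund spaces [23], tangentially transversal sets [3] and, for convex $K$, finite codimensionality conditions which can be checked by a priori estimates [21].

At an abnormal point a first order rule holds whatever the cost may be, so higher order information is needed. Two approaches are available. The first builds variations at the reference point only and combines them by a fixed point argument, as in [20]. It is in general incompatible with Clarke's normal cone, even in finite dimension (Bressan [7], Sussmann [24]). The second uses variations which are uniform near the reference point. Frankowska [17], [18] developed it to prove inverse mapping theorems of finite order, allowing convex hulls in uniformly smooth spaces. These two papers and [16] are the closest to ours.

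We follow the second approach and prove three theorems.

1. In every Banach space, under a covering condition which may itself be of high order, one multiplier is nonnegative on all variations with a Dini modulus and on one prescribed contingent direction (Theorem 2.3). All finite orders, and some infinite ones, have Dini moduli.
2. If $X$ has an equivalent Gâteaux smooth norm or is Asplund, the first order hypothesis of [16] already implies this covering condition. The multiplier then also satisfies every conclusion of [16, Theorem 2.3], including those proved there only for Fréchet smooth norms (Theorem 2.4).
3. For $X\ne\{0\}$, the rule with convex hulls of bounded difference quotients is true exactly when either the order is one and $X$ is Asplund, or the modulus is Dini and $X$ is superreflexive (Theorem 2.5).

Section 2 contains the statements and the proofs of the positive results. Section 3 gives the counterexamples, one of which shows that the Dini condition is necessary already for $X=\mathbf R$. Section 4 treats a semilinear control system.

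## 2. Multiplier rule with variations of all orders

Consider the problem

$$\text{minimize }\{J(u):u\in\mathcal U,\ G(u)\in K\} \tag{2.1}$$

under the following standing assumptions:

- $(\mathcal U,d)$ is a complete metric space;
- $X$ is a real Banach space with closed unit ball $B$, and $K\subset X$ is closed;
- $G:\mathcal U\to X$ is continuous and $J:\mathcal U\to\mathbf R\cup\{+\infty\}$ is lower semicontinuous;
- $u_0$ is a local solution, $J(u_0)<+\infty$, and $x_0=G(u_0)$.

The space $Y=\mathbf R\times X$ has the maximum norm and the closed unit ball $B_Y$. Its projection onto $X$ is $\pi_X$. We write $B_h(u)$ for a closed ball and $\operatorname{dist}(S,S')$ for the infimum of the distances between points of $S$ and $S'$. Limits of sets are those of Kuratowski.

The contingent cone, Clarke's tangent cone and Clarke's normal cone are

$$T_K(x)=\limsup_{h\to0+}\frac{K-x}{h},\qquad C_K(x_0)=\liminf_{x\to_Kx_0,\ h\to0+}\frac{K-x}{h},\qquad N_K(x_0)=C_K(x_0)^-,$$

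where $P^-$ denotes the negative polar of $P$. Let $F=(J,G)$, defined where $J$ is finite. Following [16]–[18], its contingent variation and its variation of order $k\ge1$ are

$$V_F(u)=\limsup_{h\to0+}\frac{F(B_h(u))-F(u)}{h},\qquad \mathcal V^k_F(u_0)=\liminf_{u\to u_0,\ h\to0+}\frac{F(B_h(u))-F(u)}{h^k}.$$

In lower limits, $u\to u_0$ includes the requirement $J(u)\to J(u_0)$. This can only enlarge them.

It is convenient to vary $u$ and a point of $K$ together. Give $Z=\mathcal U\times K$ the maximum metric, still denoted by $d$. For $z=(u,x)$ put $J(z)=J(u)$ and $H(z)=G(u)-x$. Let $z_0=(u_0,x_0)$ and

$$\mathcal O_\delta=\{z\in Z: d(z,z_0)<\delta,\ J(z)<J(z_0)+\delta\}.$$

A property of $(z,t)$ holds *near* $(z_0,0)$ if it holds on $\mathcal O_\delta\times(0,\delta)$ for some $\delta>0$. For sets $A(z,t)\subset Y$, we denote by $\operatorname{Liminf}A$ the set of $w$ such that, for every $\varepsilon>0$, $\operatorname{dist}(w,A(z,t))<\varepsilon$ near $(z_0,0)$.

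**Definition 2.1.** A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is a *Dini modulus* if $\int_0^1\omega(t)t^{-1}dt<\infty$. For $J(z)<\infty$ and $t>0$, let $\Delta_\omega(z,t)$ be the set of $(j,g)\in Y$ for which some $z'\in Z$ satisfies

$$d(z',z)\le\omega(t),\qquad J(z')\le J(z)+tj,\qquad H(z')=H(z)+tg.$$

We say that $z'$ *realizes* $(j,g)$.

For every modulus, $\omega(t)/t$ is nonincreasing. The modulus $t^{1/k}$ is Dini and corresponds to order $k$. A modulus equal to $|\log t|^{-a}$ near zero is Dini exactly when $a>1$.

**Definition 2.2.**

i) The cone $\mathcal D$ of *Dini variations* consists of the $w\in Y$ such that for every $\varepsilon>0$ there is a Dini modulus $\omega$ with $\operatorname{dist}(w,\Delta_\omega(z,t))<\varepsilon$ near $(z_0,0)$.

ii) The cone $\mathcal T$ of *contingent directions* consists of the limits of sequences $(j_n,g_n)$ for which there exist $z_n\to z_0$ and $t_n\to0+$ with

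$$J(z_n)\le J(z_0)+t_nj_n,\qquad H(z_n)=t_ng_n.$$

In i) the modulus may depend on $w$ and $\varepsilon$. In ii) no relation between $d(z_n,z_0)$ and $t_n$ is required, and $0\in\mathcal T$. By varying only $u$, or only $x$, we get

$$(1,0)\in\mathcal D,\qquad \bigcup_{k\ge1}\mathcal V_F^k(u_0)\subset\mathcal D,\qquad \{0\}\times(-C_K(x_0))\subset\mathcal D. \tag{2.2}$$

**Theorem 2.3.** *Let $X$ be any Banach space. Assume that there are a Dini modulus $\omega$, numbers $\rho>\sigma\ge0$ and $\gamma>0$, and a compact set $Q\subset X$ such that, near $(z_0,0)$,*

$$\rho B\subset\{g:(\gamma,g)\in\Delta_\omega(z,t)\}+Q+\sigma B. \tag{2.3}$$

*Then for every $v\in\mathcal T$ there exist*

$$\lambda\ge0,\qquad \xi\in N_K(x_0),\qquad(\lambda,\xi)\ne0, \tag{2.4}$$

*such that*

$$\lambda j+\langle\xi,g\rangle\ge0\qquad\text{for all }(j,g)\in\mathcal D\cup\{v\}. \tag{2.5}$$

*In particular, the same pair $(\lambda,\xi)$ is nonnegative on $\mathcal V_F^k(u_0)$ for every $k\ge1$.*

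**Remark.**

i) Condition (2.3) holds for all $J$ and $G$ when $\dim X<\infty$. More generally, it holds when $K$ is compactly epi-Lipschitzian at $x_0$ in the sense of [5].

ii) The direction $v$ carries information at $u_0$ alone. For instance, let $\mathcal U$ be a Banach space, let $F$ be $C^2$ and let $K=\{0\}$. If $J'(u_0)h\le0$ and $G'(u_0)h=0$, then $F''(u_0)(h,h)\in\mathcal T$. Thus (2.5) includes the usual second order condition along $h$.

iii) One cannot prescribe two contingent directions. For $\mathcal U=X=\mathbf R$, $J(u)=-|u|$, $G(u)=u$ and $K=\{0\}$, the vectors $(-1,\pm1)$ lie in $\mathcal T$. No pair (2.4) is nonnegative on both.

The hypothesis of the next theorem is condition (2.2) of [16]. We write it with contingent variations, as in the proof given there.

**Theorem 2.4.** *Let $X$ be Asplund, or let it have an equivalent norm which is Gâteaux differentiable away from zero. Assume that for some $\rho,\gamma>0$ and some compact set $Q\subset X$,*

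$$\rho B\subset \operatorname{cl}\Big(\pi_X\big(\overline{co}\,V_F(u)\cap([-\gamma,\gamma]\times X)\big)-\overline{co}\,(T_K(x)\cap\gamma B)+Q\Big) \tag{2.6}$$

*for all $(u,x)$ in some $\mathcal O_\delta$. Then (2.3) holds with a linear modulus and suitable constants and compact set, so the conclusion of Theorem 2.3 is valid. Moreover, every pair satisfying (2.5) also satisfies*

$$\lambda j+\langle\xi,g\rangle\ge0\qquad\text{for all }(j,g)\in\liminf_{u\to u_0}\overline{co}\,V_F(u), \tag{2.7}$$

$$\xi\in\Big(\liminf_{x\to_Kx_0}\overline{co}\,(T_K(x)\cap MB)\Big)^-\qquad\text{for all }M>0. \tag{2.8}$$

Relation (2.8) implies $\xi\in(\liminf_{x\to_K x_0} T_K(x))^-$. Thus (2.4), (2.7), (2.8) and the case $k=1$ of (2.5) contain all the assertions of [16, Theorem 2.3].

Condition (2.6) involves convex hulls, whereas (2.3) does not. To decide when convex hulls are permitted at a given order, put

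$$A_\omega^M(z,t)=\overline{co}\,\big(\Delta_\omega(z,t)\cap MB_Y\big).$$

**Theorem 2.5.** *For a Banach space $X\ne\{0\}$ and a modulus $\omega$, the following are equivalent.*

*i) Whenever a problem (2.1) with constraint space $X$ and a local solution $u_0$ satisfy*

$$\rho B\subset\operatorname{cl}\big(\pi_XA^M_\omega(z,t)+Q\big)\quad\text{near }(z_0,0) \tag{2.9}$$

*for some $M,\rho>0$ and some compact $Q$, there is a nonzero pair $(\lambda,\xi)$ with $\lambda\ge0$ which is nonnegative on $\operatorname{Liminf}A^M_\omega$.*

*ii) Either $\omega(t)=O(t)$ as $t\to0$ and $X$ is Asplund, or $\omega$ is Dini and $X$ is superreflexive.*

*Under ii), $\operatorname{Liminf}A_\omega^M\subset\mathcal D$, and (2.9) implies the full conclusion of Theorem 2.3.*

We use the following standard facts.

- **(F1)** Let $\phi$ be lower semicontinuous and bounded below on a complete metric space, let $\phi(z_1)<\infty$, and let $\varepsilon>0$. Then some $z$ satisfies $\phi(z)+\varepsilon d(z,z_1)\le\phi(z_1)$ and $\phi(z)\le\phi(z')+\varepsilon d(z,z')$ for all $z'$ (Ekeland [11]).
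- **(F2)** A closed separable subspace of an Asplund space has a norm $|\cdot|$, Fréchet differentiable away from zero, with $\|\cdot\|\le|\cdot|\le2\|\cdot\|$ [9, Chapter II].
- **(F3)** A space which is not Asplund has an equivalent rough norm $p$. This means that for some $\kappa>0$ and all $x$, $\limsup_{h\to0}(p(x+h)+p(x-h)-2p(x))/\|h\|>\kappa$ [9, Chapter I].
- **(F4)** A superreflexive space has an equivalent uniformly smooth norm. If $X$ is not superreflexive, there is $\kappa\in(0,1]$ such that the unit ball of $X^*$ contains dyadic trees of every finite height in which each nonterminal node is the midpoint of two successors at distance at least $\kappa$ from each other [12], [19].

The first proof combines the use of a finite net of $Q$, as in [5] and [3], with a Lyusternik–Graves iteration. For such iterations with nonlinear rates, see [6] and [17].

**Proof of Theorem 2.3.** Suppose that $z\in\mathcal O_\delta$ and that $z'$ realizes $w\in\Delta_\omega(z,t)$. Then

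$$z'\in\mathcal O_{\delta+\omega(t)+t\|w\|},\qquad w+\Delta_{\omega'}(z',t)\subset\Delta_{\omega+\omega'}(z,t). \tag{2.10}$$

Also, $c\,\Delta_\omega(z,ct)=\Delta_{\omega(c\,\cdot)}(z,t)$ for $c>0$. Sums and rescalings of Dini moduli are Dini. Hence $\mathcal D$ is a convex cone, and it is closed by its definition.

By (2.2), a nonzero functional which is nonnegative on $\mathcal D$ satisfies (2.4). Suppose that the assertion fails for some $v\in\mathcal T$. Then every such functional is strictly negative at $v$. The separation theorem gives

$$-v\in\mathcal D,\qquad \operatorname{cl}(\mathcal D+\mathbf R_+v)=Y. \tag{2.11}$$

*Step 1: removing the compact set.* The first coordinate of an element of $\Delta_\omega(z,t)$ may always be increased. So (2.3) yields, near $(z_0,0)$,

$$\rho B_Y\subset\Delta_\omega(z,t)+(\{-\rho-\gamma\}\times Q)+\sigma B_Y.$$

Put $\eta=(\rho-\sigma)/3$. By (2.11), the compact set $\{-\rho-\gamma\}\times Q$ is covered by finitely many balls $w_i+r_iv+\eta B_Y$ with $w_i\in\mathcal D$ and $r_i\ge0$. Fix $R>\max r_i$ and set $a=-Rv$. The vectors

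$$\bar w_i=w_i+r_iv+a=w_i+(R-r_i)(-v)$$

belong to $\mathcal D$. Since they are finite in number, one Dini modulus $\omega'$ satisfies $\operatorname{dist}(\bar w_i,\Delta_{\omega'}(z,t))<\eta$ for all $i$, near $(z_0,0)$.

Given $b\in\rho B_Y$, choose $i$ and $w\in\Delta_\omega(z,t)$, realized by $z'$, with $\|b-w-w_i-r_iv\|\le\sigma+\eta$. The norm of $w$ is bounded independently of $b,z,t$. By (2.10), after shrinking the neighborhood independently of $b$, we can choose $w'\in\Delta_{\omega'}(z',t)$ with $\|w'-\bar w_i\|<\eta$. Then $\|a+b-w-w'\|\le\sigma+2\eta$.

Set $\omega_1=\omega+\omega'$ and $\theta=(\sigma+2\eta)/\rho\in(0,1)$. We have found $\delta>0$ such that

$$a+\rho B_Y\subset\Delta_{\omega_1}(z,t)+\theta\rho B_Y\qquad(z\in\mathcal O_\delta,\ 0<t<\delta). \tag{2.12}$$

*Step 2: removing the error.* By the Dini condition,

$$\Omega(t):=\sum_{k\ge0}\omega_1(\theta^kt)\le\omega_1(t)+\frac1{|\log\theta|}\int_0^t\frac{\omega_1(s)}s\,ds\longrightarrow0\qquad(t\to0+),$$

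and $\Omega$ is a modulus. Let $\beta=(1-\theta)\rho$. We claim that

$$a+\beta B_Y\subset\Delta_\Omega(z,t) \tag{2.13}$$

whenever $z\in\mathcal O_{\delta/2}$, $0<t<\delta$ and $\Omega(t)+2t(\|a\|+\rho)<\delta/2$.

Fix $b\in\beta B_Y$ and put $\bar y=(J(z),H(z))+t(a+b)$. Starting with $z^0=z$, $\ell_0=J(z)$ and $b_0=b$, we construct $z^k\in Z$, $\ell_k\ge J(z^k)$ and $b_k\in\beta B_Y$ such that

$$(\ell_k,H(z^k))+\theta^kt(a+b_k)=\bar y,\qquad d(z^{k+1},z^k)\le\omega_1(\theta^kt).$$

Suppose this is done up to index $k$. Then $d(z^k,z)\le\Omega(t)$ and $\ell_k\le J(z)+2t(\|a\|+\rho)$, so $z^k\in\mathcal O_\delta$. Apply (2.12) at $z^k$ with the step $s=(1-\theta)\theta^kt$. We obtain $w\in\Delta_{\omega_1}(z^k,s)$, realized by a point $z^{k+1}$, such that

$$e=a+\frac{b_k}{1-\theta}-w\quad\text{satisfies}\quad\|e\|\le\theta\rho.$$

Define $\ell_{k+1}$ by $(\ell_{k+1},H(z^{k+1}))=(\ell_k,H(z^k))+sw$. Then $\ell_{k+1}\ge J(z^{k+1})$ and

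$$\bar y-(\ell_{k+1},H(z^{k+1}))=\theta^kt\,\big(\theta a+(1-\theta)e\big).$$

So we may take $b_{k+1}=(1-\theta)e/\theta\in\beta B_Y$.

The sequence $z^k$ is Cauchy, and $(\ell_k,H(z^k))\to\bar y$. Since $J$ is lower semicontinuous and $H$ is continuous, its limit realizes $a+b\in\Delta_\Omega(z,t)$. This proves (2.13).

*Step 3: the contradiction.* Let $z_n$, $t_n$ and $v_n=(j_n,g_n)\to v$ be as in Definition 2.2 ii). For large $n$, apply (2.13) at $z_n$ with

$$t=t_n/R,\qquad b=R(v-v_n)-(\beta/2,0).$$

Here $t(a+b)=-t_nv_n-(t\beta/2,0)$. Hence there is $z_n'$ with

$$d(z_n',z_n)\le\Omega(t_n/R),\qquad H(z_n')=0,\qquad J(z_n')\le J(z_0)-\frac{\beta t_n}{2R}.$$

The first components of the $z_n'$ are feasible and converge to $u_0$. This contradicts local optimality. ∎

For the other two theorems we must turn convex combinations of variations into actual displacements. Let $\mathrm{id}$ be the modulus $t\mapsto t$, and put

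$$V(z)=\limsup_{h\to0+}\Delta_{\mathrm{id}}(z,h).$$

A *test set* is a set $\{j\}\times C\subset Y$ with $C$ nonempty, convex and compact.

The next lemma is a metric counterpart of the mean value inequality of Clarke and Ledyaev [8]. Its penalty function resembles that of [16], and its second case uses separable reduction in the manner of [13]. For related results on convexified tangent cones to sets, see [2] and [4]. The lemma uses only that $Z$ is complete, $J$ is lower semicontinuous and $H$ is continuous.

**Lemma 2.6.** *Let $S=\{j\}\times C$ be a test set, let $J(z_1)<\infty$, and let $\varepsilon,t>0$. Put*

$$W=\{z:d(z,z_1)\le6t,\ J(z)\le J(z_1)+(|j|+7\varepsilon)t\}.$$

*Assume one of the following.*

*a) The norm of $X$ is Gâteaux differentiable away from zero, and $\operatorname{dist}(S,co\,V(z))<\varepsilon$ for all $z\in W$.*

*b) $X$ is Asplund, and for every $z\in W$ there is $M$ such that, for all $\delta>0$,*

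$$\operatorname{dist}\Big(S,\ co\bigcup_{0<h<\delta}\big(\Delta_{\mathrm{id}}(z,h)\cap MB_Y\big)\Big)<\varepsilon.$$

*Then $\operatorname{dist}(S,\Delta_{6\,\mathrm{id}}(z_1,t))\le7\varepsilon$.*

**Proof.** In case a) set $Z_0=Z$, $X_0=X$ and $|\cdot|=\|\cdot\|$.

In case b), a *pattern* is a finite list of rational numbers $M,(\alpha_i,h_i,j_i)_{i\le m}$ with $\alpha_i,h_i>0$ and $\sum\alpha_i=1$. Points $z_1',\dots,z_m'$ *fit* the pattern at $(z,r)\in Z\times\mathbf R$ if, with $w_i=(j_i,(H(z_i')-H(z))/h_i)$,

$$d(z_i',z)<2h_i,\quad J(z_i')<r+h_ij_i,\quad\|w_i\|<M,\quad\operatorname{dist}\Big(\sum\alpha_iw_i,S\Big)<\varepsilon. \tag{2.14}$$

For fixed $z_i'$ these conditions are open in $(z,r)$ and in the numerical data.

There are countably many patterns. Start from $\{z_1\}$ and adjoin fitting points in countably many rounds. This produces a countable set $D\ni z_1$ such that every pattern which can be fitted at a point of $D\times\mathbf Q$ can be fitted there by points of $D$. Let $Z_0=\overline D$, let $X_0$ be the closed span of $H(D)\cup C$, and give $X_0$ a norm $|\cdot|$ from (F2).

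In both cases define, on $\mathbf R\times X_0$,

$$\psi(r,x)=\big(\max\{r,0\}^2+|x|^2+\varepsilon^2t^2\big)^{1/2}.$$

This function is $3$-Lipschitz for the norm of $Y$ and nondecreasing in $r$. It is everywhere Gâteaux differentiable in case a), and everywhere Fréchet differentiable in case b). With the convention $\psi(+\infty,x)=+\infty$, set for $z\in Z_0$

$$\phi(z)=\min_{0\le s\le t,\ c\in C}\Big[\psi\big(J(z)-J(z_1)-sj,\ H(z)-H(z_1)-sc\big)-6\varepsilon s\Big].$$

Since $[0,t]\times C$ is compact, $\phi$ is lower semicontinuous. Moreover $\phi\ge-5\varepsilon t$ and $\phi(z_1)\le\varepsilon t$.

Take $z\in Z_0$ from (F1). Let $(s,c)$ attain the minimum defining $\phi(z)$, and let $y$ be the corresponding argument of $\psi$. Then $d(z,z_1)\le6t$ and $\psi(y)\le7\varepsilon t$, so $z\in W$. If $s=t$, then $z$ realizes an element $(j+7\varepsilon,g)$ of $\Delta_{6\,\mathrm{id}}(z_1,t)$ with $\|g-c\|\le7\varepsilon$, as required.

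It remains to exclude $s<t$. Let $p=\psi'(y)$. For $c'\in C$ and $0<h<t-s$ we have $sc+hc'\in(s+h)C$. Hence $\psi(y-h(j,c'))-6\varepsilon h\ge\psi(y)$, and so $p\le-6\varepsilon$ on $S$. As $\|p\|\le3$,

$$\langle p,w\rangle\le-3\varepsilon\qquad\text{if }w\in\mathbf R\times X_0\text{ and }\operatorname{dist}(w,S)<\varepsilon. \tag{2.15}$$

On the other hand, let $z'\in Z_0$ satisfy $J(z')\le J(z)+j'$ and $H(z')=H(z)+g'$. Then (F1) and the monotonicity of $\psi$ give

$$\psi(y+(j',g'))\ge\psi(y)-\varepsilon d(z,z'). \tag{2.16}$$

In case a), (2.16) and the Lipschitz continuity of $\psi$ yield $p\ge-\varepsilon$ on $V(z)$, hence on its convex hull. This contradicts (2.15).

In case b), let $M$ be a rational number larger than the constant provided at $z$. Choose $\delta>0$ such that

$$\psi(y+hw)\le\psi(y)+h\langle p,w\rangle+\varepsilon h/4\qquad(0<h<\delta,\ w\in\mathbf R\times X_0,\ \|w\|\le M).$$

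Take a convex combination given by b). Increase its first coordinates slightly, and then perturb the numerical data to rationals. We obtain a pattern, with this $M$ and all $h_i<\delta$, which can be fitted at $(z,J(z))$.

This pattern can therefore be fitted at every $(\tilde z,r)\in D\times\mathbf Q$ close enough to $(z,J(z))$, and the fitting points $z_i'$ can be taken in $D$. For the corresponding vectors $w_i$, (2.16) gives

$$\psi(y+h_iw_i)\ge\psi(y)-\varepsilon\big(2h_i+d(\tilde z,z)\big)-3\big\|(r-J(z),H(\tilde z)-H(z))\big\|.$$

Since the pattern is fixed, we can choose $(\tilde z,r)$ so that the right side is at least $\psi(y)-9\varepsilon h_i/4$ for every $i$. Then $\langle p,w_i\rangle\ge-5\varepsilon/2$ for every $i$. The vector $\sum\alpha_iw_i$ now violates (2.15). ∎

**Lemma 2.7.** *Let $A(z,t)$ be one of the following families:*

*a) $\overline{co}\,V(z)$, with $X$ as in Theorem 2.4;*

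*b) $A^M_\omega(z,t)$, with $\omega(t)=O(t)$ and $X$ Asplund;*

*c) $A^M_\omega(z,t)$, with $\omega$ Dini and $X$ superreflexive.*

*There is $c>0$ with the following property. Let $\varepsilon>0$, and let $\mathcal S$ be a uniformly bounded collection of test sets. Suppose that, near $(z_0,0)$, $\operatorname{dist}(S,A(z,t))<\varepsilon$ for all $S\in\mathcal S$. Then there is a Dini modulus $\omega'$, linear in cases a) and b), such that, near $(z_0,0)$,*

$$\operatorname{dist}(S,\Delta_{\omega'}(z,t))<c\varepsilon\qquad\text{for all }S\in\mathcal S.$$

**Proof.** The set $W$ of Lemma 2.6 lies in any prescribed $\mathcal O_\delta$ when $(z_1,t)$ is near $(z_0,0)$, uniformly in $S\in\mathcal S$.

a) If $X$ has an equivalent Gâteaux smooth norm, apply Lemma 2.6 a) with that norm, keeping the metric of $Z$. The change of norm affects only $c$. If $X$ is Asplund, approximate each term of a finite convex combination of elements of $V(z)$ by difference quotients. This verifies the hypothesis of Lemma 2.6 b).

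b) Choose $L$ with $\omega(t)\le Lt$ and apply Lemma 2.6 b) with the metric $d/L$.

c) We use the greedy selection familiar in uniformly smooth spaces; compare [18] and [10]. By (F4), $Y$ has a uniformly smooth norm with $\|\cdot\|\le|\cdot|\le c_0\|\cdot\|$. Let $p_y$ be its derivative at $y\ne0$, and put $p_0=0$. Let $L$ bound $|w-s|$ for $w\in MB_Y$ and $s\in S\in\mathcal S$. By uniform smoothness there is $R>0$ such that

$$|y+w|\le|y|+\langle p_y,w\rangle+\varepsilon\qquad(|y|\ge R,\ |w|\le L).$$

Fix an integer $N\ge(R+L)/\varepsilon$ and a set $S\in\mathcal S$. Start with $z^0=z$ and $y_0=0$. For $i<N$, the hypothesis at $(z^i,t/N)$ provides $s_i\in S$ and a convex combination of elements of $\Delta_\omega(z^i,t/N)\cap MB_Y$ within $\varepsilon$ of $s_i$. One of these elements, $w_i$, satisfies $\langle p_{y_i},w_i-s_i\rangle\le c_0\varepsilon$. Let $z^{i+1}$ realize it, and set $y_{i+1}=y_i+w_i-s_i$.

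If $z\in\mathcal O_\delta$, then all $z^i$ lie in $\mathcal O_{\delta+N\omega(t)+Mt}$. So the construction is possible near $(z_0,0)$, uniformly in $S$. We have

$$|y_{i+1}|\le\max\{R+L,\ |y_i|+(c_0+1)\varepsilon\},$$

and therefore $|y_N|\le N(c_0+2)\varepsilon$. Finally, $z^N$ realizes $N^{-1}\sum w_i\in\Delta_{N\omega}(z,t)$, while $N^{-1}\sum s_i\in S$. Take $\omega'=N\omega$ and $c=c_0+3$. ∎

**Proof of Theorem 2.4 and of ii) ⇒ i) in Theorem 2.5.** Let $A$ be a family from Lemma 2.7. Applying that lemma to a single point gives

$$\operatorname{Liminf}A\subset\mathcal D. \tag{2.17}$$

Suppose also that, near $(z_0,0)$,

$$\rho B\subset\operatorname{cl}\big(\{g:(\gamma,g)\in A(z,t)\}+Q\big). \tag{2.18}$$

The sets $\{\gamma\}\times(b-\overline{co}\,Q)$, $b\in\rho B$, are then uniformly bounded test sets at distance zero from $A(z,t)$. Apply Lemma 2.7 with $\varepsilon=\rho/(2c)$. It yields (2.3) with $\sigma=\rho/2$, and with $\omega,\gamma,Q$ replaced by $\omega'$, $\gamma+\rho/2$, $\overline{co}\,Q$.

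For Theorem 2.5, note that the map $(j,g)\mapsto(M,g)$ sends $A^M_\omega(z,t)$ into itself. Hence (2.9) is (2.18) with $\gamma=M$. Theorem 2.3 and (2.17) give i) and the last assertion of the theorem.

For Theorem 2.4 take $A(z,t)=\overline{co}\,V(z)$. For $z=(u,x)$,

$$V_F(u)+(\mathbf R_+\times\{0\})\subset V(z),\qquad\{0\}\times\big(-(T_K(x)\cap B)\big)\subset V(z).$$

To see the second inclusion, let $x+h_iy_i\in K$ with $y_i\to y\in B$, and use the steps $h_i\max\{1,\|y_i\|\}$. These inclusions and (2.17) show that (2.5) implies (2.7) and (2.8).

Now let $(j,g)\in\overline{co}\,V_F(u)$ with $|j|\le\gamma$, and let $y\in\overline{co}\,(T_K(x)\cap\gamma B)$. Then

$$\frac{(\gamma,g-y)}{1+\gamma}=\frac{1}{1+\gamma}(\gamma,g)+\frac{\gamma}{1+\gamma}\Big(0,-\frac y\gamma\Big)\in\overline{co}\,V(z).$$

Thus (2.6) implies (2.18), with $\rho,\gamma,Q$ divided by $1+\gamma$. ∎

## 3. Necessity of the assumptions on the modulus and on the space

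In all the examples $K=\{0\}$, and we identify $Z$ with $\mathcal U$. Products carry the maximum metric.

**Proposition 3.1.** *Let $\omega$ be a modulus which is not Dini. There is a problem (2.1) with $X=\mathbf R$, a compact set $\mathcal U\subset\mathbf R^3$ and linear $J,G$, which has a solution where $\operatorname{Liminf}\Delta_\omega=\mathbf R^2$.*

Conditions (2.3) and (2.6) are automatic for $X=\mathbf R$. Hence Theorems 2.3 and 2.4 become false if any further modulus is admitted in Definition 2.2 i).

**Proof.** Define

$$I(j,g)=\int_{\{\tau:\ |g|<\tau<-j\}}\frac{\omega(\tau)}\tau\,d\tau,\qquad \mathcal U=\{(j,g,s)\in[-1,1]^2\times[0,1]:I(j,g)\le\sqrt s\}.$$

By Fatou's lemma $I$ is lower semicontinuous, so $\mathcal U$ is compact. Put $J(j,g,s)=j$ and $G(j,g,s)=g$. Since $I(j,0)=\infty$ for $j<0$, the origin is a solution.

Fix $(a,b)\in\mathbf R^2$ and $\varepsilon\in(0,1)$, and let $L=|a|+|b|+1$. Given $(j,g,s)\in\mathcal U$ and $t>0$, set

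$$j'=j+ta,\qquad g'=g+tb\pm\varepsilon t,\qquad s'=s+\omega(t),$$

with the sign chosen so that $|g'|\ge\varepsilon t$. The part of the interval $(|g'|,-j')$ outside $(|g|,-j)$ has measure at most $Lt$. On this part $\omega(\tau)/\tau\le\omega(t)/(\varepsilon t)$. Consequently, when $\sqrt{s'}\le\varepsilon/(2L)$,

$$I(j',g')\le\sqrt s+\frac{L\omega(t)}\varepsilon\le\sqrt s+\frac{\omega(t)}{2\sqrt{s'}}\le\sqrt{s'}.$$

Since $\omega$ is not Dini, $\omega(t)/t\to\infty$, so $Lt\le\omega(t)$ for small $t$. Thus, near $(z_0,0)$, the point $(j',g',s')$ lies in $\mathcal U$ and realizes an element of $\Delta_\omega$ at distance $\varepsilon$ from $(a,b)$. ∎

**Proof of i) ⇒ ii) in Theorem 2.5.** If ii) fails, one of the following three cases occurs.

*Case 1: $\omega$ is not Dini.* Write $X=\mathbf Re\oplus X_1$, with $X_1$ closed. Take the problem of Proposition 3.1, replace $\mathcal U$ by $\mathcal U\times X_1$, and replace $G$ by $(j,g,s,x_1)\mapsto ge+x_1$.

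Since $\omega(t)/t\to\infty$, we have $\operatorname{Liminf}\Delta_\omega=Y$, and $B\cap X_1\subset\pi_XA^1_\omega(z,t)$ for small $t$. So (2.9) holds with $M=1$, $Q=[-1,1]e$ and some $\rho>0$. But $\operatorname{Liminf}A^1_\omega$ contains the open unit ball of $Y$, so i) fails.

In the remaining two cases we construct a problem such that, for some $M,c>0$,

$$(\{1\}\times B)\cup\{(-c,0)\}\subset A^M_\omega(z,t)\quad\text{near }(z_0,0). \tag{3.1}$$

Then (2.9) holds with $Q=\{0\}$. A multiplier would satisfy $\lambda\ge\|\xi\|$ and $-c\lambda\ge0$, so it would vanish. By convexity, it suffices to find in $A^M_\omega(z,t)$ the set $\{1\}\times B$ and a point $(j,0)$ with $j\le-c$.

*Case 2: $X$ is not Asplund.* Take $p$ and $\kappa$ from (F3), scaled so that $p\le\|\cdot\|$. By convexity, for every $u\in X$ and $t>0$ there is $e\in B$ with

$$p(u+te)+p(u-te)\ge2p(u)+\kappa t.$$

Let $\mathcal U=X$ with the metric $\omega(1)\|u-u'\|$, and let $J=-p$ and $G(u)=u$. The only feasible point is $u_0=0$. For $t\le1$ we have $\omega(1)t\le\omega(t)$, so all displacements $tg$ with $g\in B$ are allowed. They realize $\{1\}\times B$. Averaging the quotients of the displacements $\pm te$ gives (3.1) with $M=1$ and $c=\kappa/2$.

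*Case 3: $X$ is not superreflexive and $\omega(t)/t\to\infty$ as $t\to0$.* Take $\kappa$ from (F4). Let $R_0$ be the closed unit ball of $X^*$, and put

$$R_{n+1}=\{(f+f')/2:\ f,f'\in R_n,\ \|f-f'\|\ge\kappa\},\qquad p_n(x)=\sup_{f\in R_n}\langle f,x\rangle.$$

The sets $R_n$ are nonempty, symmetric and decreasing. So the functions $p_n$ are $1$-Lipschitz seminorms which decrease to a seminorm $p_\infty$.

For every $x\in X$, $t>0$ and finite $m$ there is $e\in B$ with

$$p_m(x+te)+p_m(x-te)\ge2p_{m+1}(x)+\kappa t/2. \tag{3.2}$$

Indeed, choose $(f+f')/2\in R_{m+1}$, represented as in the definition, whose value at $x$ exceeds $p_{m+1}(x)-\kappa t/8$. Then choose $e\in B$ with $\langle f-f',e\rangle\ge3\kappa/4$, and evaluate $f$ at $x+te$ and $f'$ at $x-te$.

For $\alpha>0$ let $\tau(\alpha)=\sup\{t\in(0,1]:\alpha\omega(t)\ge t\}$. This function is positive and nondecreasing, and $\alpha\omega(t)\ge t$ for $t\le\tau(\alpha)$. Subdividing each interval $[2^{-k-1},2^{-k}]$ finely enough, we obtain

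$$1=\alpha_0>\alpha_1>\dots\to0,\qquad\alpha_{n-1}-\alpha_n\le\kappa\,\tau(\alpha_n)/8.$$

Set $\alpha_\infty=0$ and define

$$\mathcal U=X\times\{\alpha_n:0\le n\le\infty\}\times[0,1],$$

$$J(x,\alpha_n,s)=\alpha_n(1-s)-p_n(x),\qquad G(x,\alpha_n,s)=x.$$

The space $\mathcal U$ is complete. The function $J$ is continuous, because the $p_n$ are equi-Lipschitz and converge pointwise. It is nonnegative on the feasible set, so $u_0=(0,0,0)$ is a solution.

Let $u=(x,\alpha_n,s)$ with $n\ge1$ and $s<1/2$. Let $t$ be so small that $t\le\omega(t)\le1/2$. Moving $x$ alone realizes $\{1\}\times B$.

If $n<\infty$ and $t\le\tau(\alpha_n)$, increase $s$ by $\omega(t)$. This lowers $J$ by at least $t$, so $(-1,0)\in\Delta_\omega(u,t)$.

Otherwise there is a finite $m<n$ with $\alpha_m-\alpha_n\le\kappa t/8$. Take $m=n-1$ if $n$ is finite, and take $m$ large if $n=\infty$. With $e$ from (3.2), the points $u_\pm=(x\pm te,\alpha_m,s)$ lie within $t$ of $u$. Since $p_m\ge p_{m+1}\ge p_n$, the quotients $j_\pm=(J(u_\pm)-J(u))/t$ satisfy

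$$j_\pm\le1+\kappa/8\le2,\qquad j_++j_-\le\kappa/4-\kappa/2=-\kappa/4.$$

Both inequalities persist when $j_\pm$ is replaced by $\max\{j_\pm,-3\}$. After this replacement, $(j_\pm,\pm e)\in\Delta_\omega(u,t)\cap3B_Y$. Averaging gives (3.1) with $M=3$ and $c=\kappa/8$. ∎

**Remark 3.2.** Some assumption on $X$ is also needed in Theorem 2.4. Let $\mathcal U=X=\ell^1(\Gamma)$ with $\Gamma$ uncountable, and let $J(u)=-\|u\|$ and $G(u)=u$. Given $u$ and $\|g\|\le1/3$, take a unit coordinate vector $e$ outside the supports of $u$ and $g$. Put $a=J'(u;g)+1/3\in[0,2/3]$. Then $\|g\pm ae\|\le1$ and $J'(u;g\pm ae)=-1/3$. Hence

$$\{-1/3\}\times\tfrac13B\subset co\,V_F(u)\qquad\text{for every }u.$$

So (2.6) holds, but no nonzero pair with $\lambda\ge0$ satisfies (2.7). We do not determine the exact class of spaces in which Theorem 2.4 is valid.

## 4. High order maximum principle for semilinear systems with unbounded controls

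Consider the problem

$$\text{minimize }\varphi(y(T)) \tag{4.1}$$

over the mild solutions of

$$y'=Ay+f_0(y)+f(y)u,\qquad y(0)=y_0,\qquad u\in L^1(0,T;U), \tag{4.2}$$

subject to

$$y(T)\in K. \tag{4.3}$$

We assume the following:

- $U$ is a Banach space, and the state space $X$ is as in Theorem 2.4 (every separable Banach space qualifies);
- $A$ generates a $C_0$-semigroup $S(t)$ on $X$;
- $f_0:X\to X$ is $C^1$, $f:X\to\mathcal L(U,X)$ is $C^\infty$, and both are globally Lipschitz;
- $\varphi$ is $C^1$ and $K\subset X$ is closed.

Let $y_u$ be the mild solution of (4.2), and put $G(u)=y_u(T)$ and $J=\varphi\circ G$. Let $\Psi_s(u,x)$ be the value at $T$ of the solution with control $u$ which starts from $x$ at time $s$. The implicit function theorem, applied to the integral equation in $C([s,T];X)$, shows that solutions depend on $(u,x)$ in a $C^1$ manner.

For a control $\bar u$ with trajectory $\bar y$, put

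$$S_{\bar u}(T,s)=\partial_x\Psi_s(\bar u,\bar y(s)),\qquad R=\{G'(\bar u)v:\|v\|_{L^1}\le1\}.$$

These are the solution operator and a reachable set of the linearized system. Let $\mathfrak L$ be the Lie algebra generated by the vector fields $f_a=f(\cdot)a$, $a\in U$.

**Theorem 4.1.** *Let $\bar u$ be an $L^1$-local solution of (4.1)–(4.3). Assume that for some $\rho,\gamma>0$, some compact $Q\subset X$ and all $x\in K$ near $\bar y(T)$,*

$$\rho B\subset\operatorname{cl}\big(R-\overline{co}\,(T_K(x)\cap\gamma B)+Q\big). \tag{4.4}$$

*Then there exist $\lambda\ge0$ and $\xi\in N_K(\bar y(T))$, not both zero, such that*

$$p(s)=S_{\bar u}(T,s)^*\big(\lambda\varphi'(\bar y(T))+\xi\big)$$

*satisfies*

$$\langle p(s),g(\bar y(s))\rangle=0\qquad\text{for all }g\in\mathfrak L,\ s\in[0,T). \tag{4.5}$$

**Remark.**

a) Hypothesis (4.4) is the analogue of the first order condition (3.11) of [16]. Conditions like (4.5) were obtained by Aronna, Motta and Rampazzo [1] in finite dimension, using approximating cones to the target. Here no compatibility between $f$ and the domain of $A$ is required.

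b) The rule detects non-optimality which the first order rule misses. Take $X=\mathbf R^3$, $U=\mathbf R^2$, $y'=(u_1,u_2,y_1u_2)$, $y(0)=0$, $\varphi(y)=y_3$ and $K=\{0\}\times\{0\}\times\mathbf R$. At $\bar u=0$ we have $J'(0)=0$, so $(\lambda,\xi)=(1,0)$ satisfies all the conclusions of [16, Theorem 2.3]. But $\mathfrak L$ spans $\mathbf R^3$ at the origin, so (4.5) forces $p=(\xi_1,\xi_2,\lambda)=0$. Theorem 4.1 therefore excludes $\bar u=0$.

**Proof of Theorem 4.1.** We may assume that $Q$ is convex and that $\|J'(u)\|\le\gamma$ near $\bar u$. The set $V_F(u)$ contains the image of the unit ball under $F'(u)$. For $u$ near $\bar u$ we have $\|G'(u)-G'(\bar u)\|\le\rho/2$. Comparing support functions in (4.4), we obtain (2.6) with $\rho/2$ in place of $\rho$. Let $(\lambda,\xi)$ be given by Theorem 2.4 with $v=0$.

Fix $s\in[0,T)$ and an iterated bracket $g$ of length $k$ of the fields $f_a$. We shall show that

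$$(\varphi'(\bar y(T))w,\ w)\in\mathcal D,\qquad\text{where } w=S_{\bar u}(T,s)g(\bar y(s)). \tag{4.6}$$

Such brackets span $\mathfrak L$, and $-g$ is again such a bracket. So (4.6) and (2.5) imply (4.5).

*Step 1: a commutator of flows.* There is a composition $\Phi_h=e^{hf_{a_N}}\circ\dots\circ e^{hf_{a_1}}$ such that

$$h^{-k}(\Phi_h(x)-x)\to g(\bar y(s))\qquad\text{as }(x,h)\to(\bar y(s),0+). \tag{4.7}$$

This is the classical commutator formula (see [22]), and we recall its proof. Acting on smooth functions, the flow $e^{hf_a}$ has the formal Taylor series $1+hf_a+\cdots$ in $h$. The group commutator of two series $1+h^mP+\cdots$ and $1+h^lP'+\cdots$ is $1+h^{m+l}[P,P']+\cdots$. By induction, some composition $\Phi_h$ has the series $1+h^kg+\cdots$.

Apply this series to the elements of $X^*$. At $h=0$, the derivatives of $\Phi_h(x)$ in $h$ of orders $1,\dots,k-1$ vanish, and the $k$-th equals $k!\,g(x)$. Since $(h,x)\mapsto\Phi_h(x)$ is smooth, Taylor's formula gives (4.7).

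*Step 2: approximating $\Phi_h$ by controls.* Fix $u$ and $h>0$. For small $\eta>0$ set

$$u^\eta=u+\frac h\eta\sum_{l=1}^Na_l\,\mathbf 1_{[s+(l-1)\eta,\ s+l\eta)}.$$

Then $\|u^\eta-u\|_{L^1}\le Lh$, where $L=1+\sum\|a_l\|$. By Gronwall's inequality, the trajectories $y_{u^\eta}$ are bounded uniformly in $\eta$.

On the $l$-th interval put $\zeta_\eta(\tau)=y_{u^\eta}(s+(l-1+\tau)\eta)$ for $0\le\tau\le1$. Since $\int_s^{s+N\eta}(1+\|u\|)\to0$,

$$\zeta_\eta(\tau)=S(\eta\tau)\zeta_\eta(0)+h\int_0^\tau S(\eta(\tau-r))f_{a_l}(\zeta_\eta(r))\,dr+o(1)$$

as $\eta\to0$, uniformly in $\tau$.

Suppose that $\zeta_\eta(0)\to x$. The curve $\tau\mapsto e^{\tau hf_{a_l}}x$ satisfies the same relation, because $S(r)$ tends to the identity uniformly on compact sets as $r\to0$. By Gronwall's inequality, $\zeta_\eta$ converges uniformly to this curve. Induction on $l$ gives $y_{u^\eta}(s+N\eta)\to\Phi_h(y_u(s))$.

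After time $s+N\eta$ the controls $u^\eta$ and $u$ agree. One more application of Gronwall's inequality yields

$$G(u^\eta)\to\Psi_s\big(u,\Phi_h(y_u(s))\big)\qquad(\eta\to0).$$

*Step 3: conclusion.* For each $(u,h)$ choose $u'=u^\eta$ so that $G(u')$ is within $h^{k+1}$ of this limit. We have $G(u)=\Psi_s(u,y_u(s))$, and the maps $\Psi_s$ and $\varphi$ are $C^1$. Hence (4.7) gives

$$h^{-k}(F(u')-F(u))\to(\varphi'(\bar y(T))w,\ w)\qquad\text{as }(u,h)\to(\bar u,0+).$$

Since $\|u'-u\|_{L^1}\le Lh$, this proves (4.6), with the Dini modulus $\omega(t)=Lt^{1/k}$. ∎
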